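# Simultaneous packing and covering for binary designs of polynomial size

Claude

*Autonomous unpublished manuscript*

## Abstract

A space-filling design for binary features should keep its points apart and leave no vertex of the cube far away. For polynomially many points in dimension $d$, the best minimum distance and the best covering radius are both close to $d/2$, so designs are distinguished by second-order terms. Dual BCH codes have the optimal order for packing and random designs have it for covering, but each misses the other criterion by a factor $\sqrt{\ln d}$. Nested constructions, including the greedy algorithms of Malherbe et al. (2024), cannot avoid this loss at two consecutive sizes. We show that a single design can avoid it. For every fixed $k$ and all $C_kd\le n\le d^k$, we construct in randomized polynomial time $n$ points with minimum distance at least $d/2-C_k\sqrt d$ and covering radius at most $d/2-c_k\sqrt{d\ln(n/d)}$. When $n>2d^{3/2}$, the second-order terms of the packing radius, covering radius and average covering are all optimal up to factors depending only on $k$. The construction rotates a locally testable code so that its codewords remain vertices of the cube while its holes do not.

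## 1. Introduction

Malherbe et al. (2024) measure the diversity of $n$ points of the $d$-dimensional cube by the packing radius, the covering radius and the average covering. Their farthest-point algorithm GIPPR is within a factor 2 of optimal for the first two. Their greedy algorithm GAC obtains half of the possible improvement for the third. They leave mixtures of the criteria for future work.

For designs of polynomial size, a factor 2 says little, because random points are already within a factor $1+o(1)$ on both radii. The informative quantities are the deviations from $d/2$, and on that scale packing and covering appear to conflict. The best known packings are algebraic. Such a code typically sits inside a larger code of the same kind, and any unused word of the larger code is a hole, that is, a point far from the whole design. Random designs have no such holes, but they contain close pairs.

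We determine how far the two criteria can be improved together. Our contributions are as follows:

1. for each fixed $k$, large $d$ and $2d^{3/2}<n\le d^k$, we construct one design whose three second-order terms are all within a factor $O_k(1)$ of optimal (Theorem 3.2 and Corollary 3.3);
2. in the same range, we observe that any nested sequence loses a combined factor $\Omega_k(\sqrt{\ln d})$ at consecutive sizes, that GIPPR loses exactly this order, and that for $n<d^2$ the whole loss can fall on covering (Propositions 3.4 and 3.5);
3. we construct sign matrices with $m$ columns and more than $m^k$ rows, for arbitrarily large fixed $k$, that attain the orders of both Welch's coherence bound and Spencer's discrepancy bound (Theorem 4.7).

**Related continuous works.** Pronzato & Zhigljavsky (2021) prove that nested designs in a compact Euclidean set of positive volume cannot keep the ratio of covering radius to packing radius below a constant smaller than 2. The farthest-point rule of Gonzalez (1985) attains 2. Proposition 3.4 applies their argument on the second-order scale. On the sphere, Jones & McPartlon (2019) generate packings whose inner products are bounded at the order $\sqrt{\ln(n/d)/d}$, the scale of optimal coverings.

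**Related discrete works.** Codes of polynomial size with minimum distance $d/2-O(\sqrt d)$ are classical (MacWilliams & Sloane, 1977; see also Pang et al., 2022). The closest work to ours is Bazzi (2019). He points out that dual BCH codes of polynomial size have covering radius $d/2-\Theta(\sqrt d)$, whereas typical codes of that size have $d/2-\Theta(\sqrt{d\ln d})$. He closes this gap either by covering only almost all points, or by enlarging the code with no guarantee on its minimum distance. We cover every point and retain minimum distance $d/2-O(\sqrt d)$. For $n>2d^{3/2}$ of polynomial size, we know of no earlier family in which the deviation of the covering radius from $d/2$ exceeds that of the minimum distance by an unbounded factor.

Several ingredients are borrowed. Supports with small algebraic intersections come from DeVore (2007), and Hadamard matrices are placed on such supports by Fickus et al. (2012). Checking a bivariate polynomial through its restrictions is standard in secret sharing and low-degree testing (Ben-Or et al., 1988; Rubinfeld & Sudan, 1996). We bound intersections by the random algebraic method of Bukh (2015). The new step is to turn local tests into an orthogonal map that moves the holes off the cube.

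## 2. Binary designs: problem statement and second-order measures

### 2.1. Problem statement and notations

**Setup.** We write the cube as $\mathcal X=\{\pm1\}^d$, so that the Hamming distance is $d_H(x,y)=(d-\langle x,y\rangle)/2$. A design $D_n$ is a set of $n$ distinct points. The three criteria of Malherbe et al. are

$$\mathtt{PR}(D)=\tfrac12\min_{w\ne w'\in D}d_H(w,w'),\qquad \mathtt{CR}(D)=\max_{x\in\mathcal X}d_H(x,D),\qquad \mathtt{AC}(D)=\mathbb E\,d_H(X,D),$$

where $X$ is uniform on $\mathcal X$. The first should be large and the other two small.

**Notations.** A sign vector has entries $\pm1$. The norm $\|\cdot\|$ is Euclidean, and $[b]=\{1,\dots,b\}$. For a power of two $t$, we let $\chi_t(z)=(-1)^{\mathrm{Tr}(z)}$ be the standard additive character of $\mathbb F_t$. Subscripts on $O$, $\Omega$ and $\Theta$ indicate what the constants may depend on.

### 2.2. Second-order measures

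**Definition 2.1. (Packing deficit).**
$$\mathtt{PD}(D)=\frac d2-2\,\mathtt{PR}(D)=\frac12\max_{w\ne w'\in D}\langle w,w'\rangle .$$

**Definition 2.2. (Covering gain and average gain).**
$$\mathtt{CG}(D)=\frac d2-\mathtt{CR}(D)=\frac12\min_{x\in\mathcal X}\max_{w\in D}\langle w,x\rangle,\qquad \mathtt{AG}(D)=\frac d2-\mathtt{AC}(D).$$

The average gain is the quantity in which Malherbe et al. state their guarantee for GAC. Over designs of size $n$, we denote the smallest deficit by $\mathtt{PD}^*_n$ and the largest gains by $\mathtt{CG}^*_n$ and $\mathtt{AG}^*_n$.

## 3. Optimal designs: simultaneous bounds and the limits of nesting

This section states the main result and compares it with nested constructions. All proofs are in the appendices.

### 3.1. Properties of optimal designs

We begin with two standard bounds. The second is an instance of the polynomial method for codes (Levenshtein, 1998).

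**Proposition 3.1. (Universal bounds).** *Every design of size $n\ge2$ satisfies $\mathtt{CG}(D_n)\le\mathtt{AG}(D_n)\le\sqrt{d\ln(n)/2}$. If $n>2d^{3/2}$, it also satisfies $\mathtt{PD}(D_n)>\sqrt d/4$.*

Our main result attains the orders of both bounds at once.

**Theorem 3.2. (Simultaneous packing and covering).** *For every integer $k\ge2$ there are constants $c_k,C_k>0$ with the following property. Whenever $C_kd\le n\le d^k$, there is a design $D_n\subset\{\pm1\}^d$ of exactly $n$ points with*
$$\mathtt{PD}(D_n)\le C_k\sqrt d\qquad\text{and}\qquad \mathtt{CG}(D_n)\ge c_k\sqrt{d\ln(n/d)} .$$
*For fixed $k$, a randomized algorithm running in time polynomial in $d$ returns such a design with probability at least $9/10$.*

**Corollary 3.3. (One design for three criteria).** *Fix $k\ge2$, let $d$ be large enough, and let $2d^{3/2}<n\le d^k$. Then*
$$\mathtt{PD}^*_n=\Theta_k(\sqrt d),\qquad \mathtt{CG}^*_n=\Theta_k(\sqrt{d\ln d}),\qquad \mathtt{AG}^*_n=\Theta_k(\sqrt{d\ln d}),$$
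*and the design of Theorem 3.2 attains all three orders.*

The three orders are known separately. What is new is that one design attains them together.

Proposition 3.2 of Malherbe et al. asserts instead that the optimal covering and packing radii are $d/2-\Theta(\ln n)$, which is incorrect. Its proof bounds the binary entropy by $H(x)\le(1+2x)/2$ on $[0,1/2]$, and this fails at $x=1/4$. Their guarantees for GIPPR and GAC do not depend on that proposition.

### 3.2. Limits of nested designs

GIPPR adds a point farthest from the current design, and GAC adds a point that most reduces $\mathtt{AC}$. Both produce nested designs, which already rules out the conclusion of Corollary 3.3 at two consecutive sizes.

**Proposition 3.4. (Cost of nesting).** *Fix $k\ge 2$, let $d$ be large enough, and let $2d^{3/2}<n<d^k$. Suppose that $D_n\subset D_{n+1}$ satisfy $\mathtt{CG}(D_n)\ge\mathtt{CG}^*_n/\lambda$ and $\mathtt{PD}(D_{n+1})\le\lambda'\,\mathtt{PD}^*_{n+1}$ for some $\lambda,\lambda'>0$. Then*
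$$\lambda\lambda'\ \ge\ \mathtt{CG}^*_n/\mathtt{PD}^*_{n+1}=\Theta_k(\sqrt{\ln d}).$$
*For every run of GIPPR, the smallest admissible $\lambda$ and $\lambda'$ give equality.*

GIPPR therefore has the best possible product among nested methods. However, it need not divide the loss evenly.

**Proposition 3.5. (A poorly covering run).** *Let $d=4^j$ with $j\ge2$. For some choice of ties, GIPPR has $\mathtt{CG}(D_n)=\sqrt d/2$ for all $2d\le n<d^2$.*

## 4. An algorithm for simultaneous packing and covering

We first construct sign vectors in special dimensions $m$, and then adjust the dimension and the size.

### 4.1. The GHD algorithm and its guarantees

**Algorithm statement.** Fix an integer $a\ge6$. Let $t\le r$ be powers of two, with $t$ large enough in terms of $a$. Put
$$K=\frac{a(a+1)}2,\qquad q=t^a,\qquad b=r^2,\qquad m=q^2b,\qquad N=t^Kqb=m\,t^{K-a}.$$
Let $\delta$ be the largest number of the form $2^{-j}$ that is at most $1/(100a^2)$, and put $\rho=\delta^2/2^{15}$. We use the following standard family of bases.

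**Lemma 4.1. (Nearly unbiased bases).** *For every power of two $r$ and every integer $j\ge1$, there are $r^j$ orthogonal bases of $\mathbb R^{r^2}$, made of sign vectors, such that $|\langle\beta,\beta'\rangle|\le jr$ whenever $\beta$ and $\beta'$ come from different bases in the list.*

*Labels.* Write $F=\mathbb F_t$, $\chi=\chi_t$ and $v(s)=(1,s,\dots,s^{a-1})^{\mathsf T}$. Let $\mathcal S$ be the space of symmetric $a\times a$ matrices over $F$. Identify $\mathcal S$ linearly with the field $\mathbb F_{t^K}$, and denote the field product by $*$.

The set of *blocks* is $I=F^{a-1}\times F$, so $|I|=q$. Given a map $P:F^{a-1}\to\mathcal S$, the *label* of $f\in\mathcal S$ at block $i=(\gamma,s)$ is the matrix–vector product
$$\alpha_i(f)=(P(\gamma)*f)\,v(s)\in F^a .$$

*Atoms.* Since $r^K\ge t^K$, Lemma 4.1 with $j=K$ gives each $f\in\mathcal S$ its own basis $B_f$ of $\mathbb R^b$. Index the coordinates of $\mathbb R^m$ by $I\times F^a\times[b]$. For $f\in\mathcal S$, $\beta\in B_f$ and $i\in I$, define the *atom*
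$$\varphi_{f,\beta,i}(i',u,j)=\mathbb I\{i'=i\}\,\chi(\alpha_i(f)\cdot u)\,\beta(j).$$
Its squared norm is $qb$.

*Tests.* A random *test* draws $\gamma\in F^{a-1}$, $s,s',\lambda\in F$, $u,u'\in F^a$ and $j,j'\in[b]$, independently and uniformly. It reads the four coordinates
$$((\gamma,s),u,j),\quad((\gamma,s),u+\lambda v(s'),j),\quad((\gamma,s'),u',j'),\quad((\gamma,s'),u'+\lambda v(s),j').$$
Each of the four is uniformly distributed. Call a vector of $\mathbb R^4$ *even* if it is a sign vector with product $1$. Call it a *spike* if one entry is $\pm2$ and the others are $0$. A vector $y\in\mathbb R^m$ *passes* a test if the four values read form an even vector or a spike.

*Gates.* Let $G$ be the orthogonal involution of $\mathbb R^4$ that exchanges the averages of the two pairs:
$$G(\mu+\nu,\ \mu-\nu,\ \mu'+\nu',\ \mu'-\nu')=(\mu'+\nu,\ \mu'-\nu,\ \mu+\nu',\ \mu-\nu').$$
A pair of signs has $(\mu,\nu)=(\pm1,0)$ or $(0,\pm1)$. Hence $G$ maps even vectors to even vectors, and all other sign vectors to spikes.

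> **Algorithm 1** Gated Hadamard Design (GHD)
>
> **Require:** $a,t,r$ as above, and a Sylvester Hadamard matrix $H$ with rows indexed by $[q]$ and columns by $I$
>
> 1. Draw $P:F^{a-1}\to\mathcal S$ whose $K$ coordinates are independent uniform polynomials of total degree at most $K$.
> 2. Draw $J=\delta m/256$ independent tests. Keep a test if its four coordinates are distinct and none was read by an earlier test.
> 3. Let $U$ apply $G$ to the coordinates of each kept test and fix all other coordinates.
> 4. Draw independent uniform signs $\varepsilon_{f,\beta,i}$. For $f\in\mathcal S$, $\beta\in B_f$ and $\sigma\in[q]$, set
> $$z_{f,\beta,\sigma}=\sum_{i\in I}\varepsilon_{f,\beta,i}\,H_{\sigma,i}\,\varphi_{f,\beta,i}.$$
> 5. **Return** $W=\{Uz_{f,\beta,\sigma}\}$.

**Theoretical analysis.** The packing property depends only on the labels.

**Lemma 4.2. (Labels rarely agree).** *There is a constant $A=A(a)$ such that, with probability $1-O_a(1/t)$, the map $P$ has no zero and any two distinct elements of $\mathcal S$ have the same label on at most $A$ blocks.*

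In Lemmas 4.3–4.6, we fix a map $P$ with these properties.

**Lemma 4.3. (Packing).** *For all outcomes of steps 2–4, the set $W$ consists of $N$ distinct sign vectors, and $|\langle w,w'\rangle|\le AK\sqrt m$ for distinct $w,w'\in W$.*

For covering, take $x\in\{\pm1\}^m$ and put $y=Ux$. The map $U$ is an orthogonal involution, so $\langle Uz,x\rangle=\langle z,y\rangle$ and $\|y\|^2=m$. Moreover, $y$ has entries in $\Sigma=\{0,\pm1,\pm2\}$ and passes every kept test.

Each linear map $f\mapsto\alpha_i(f)$ is onto, as checked in the proof of Lemma 4.2. For each pair $(i,\alpha)$, number the $t^{K-a}$ elements $f$ with $\alpha_i(f)=\alpha$. Let $\Phi_\ell$ contain the atoms $\varphi_{f,\beta,i}$ for which $f$ has number $\ell$ at $(i,\alpha_i(f))$. This partitions the indexed atoms into $t^{K-a}$ orthogonal bases $\Phi_\ell$ of $\mathbb R^m$.

Call $y\in\Sigma^m$ *compressible* if it lies within distance $\sqrt{\rho m}$ of the span of at most $m/t$ atoms from a single $\Phi_\ell$. The random signs take care of the points that are not compressible.

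**Lemma 4.4. (Incompressible points are covered).** *Fix $U$ and put $h=\lfloor(\log_2t)/5\rfloor$. With probability at least $1-e^{-m}$ over the signs, every $x\in\{\pm1\}^m$ such that $Ux$ is not compressible satisfies $\max_{w\in W}\langle w,x\rangle\ge\sqrt{\rho hm}/4$.*

Compressible vectors can be approximated by a small family. For them, the kept tests are therefore representative of all tests.

**Lemma 4.5. (Compressible points pass most tests).** *With probability $1-e^{-\Omega_a(m)}$ over step 2, every compressible vector $Ux$ with $x\in\{\pm1\}^m$ fails a random test with probability at most $\delta$.*

Passing most tests in turn forces a large inner product with the design.

**Lemma 4.6. (Soundness).** *If $y\in\Sigma^m$ fails a random test with probability at most $\delta$, then for every choice of signs there is a triple $(f,\beta,\sigma)$ with $|\langle z_{f,\beta,\sigma},y\rangle|\ge\sqrt{tm}/2$.*

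Together, these lemmas account for every vertex of the cube.

**Theorem 4.7. (Guarantees for GHD).** *Fix $a\ge6$, and let $t\le r$ be powers of two with $t$ large enough. With probability $1-O_a(1/t)$, GHD returns $N=mt^{K-a}$ vectors of $\{\pm1\}^m$ such that*
$$\max_{w\ne w'\in W}|\langle w,w'\rangle|=O_a(\sqrt m),\qquad \min_{x\in\{\pm1\}^m}\max_{w\in W}|\langle w,x\rangle|=\Omega_a\big(\sqrt{m\ln(N/m)}\big).$$

Both orders are extremal. For any $N\ge2m$ sign vectors, the first quantity is at least $\sqrt{m/2}$ (Welch, 1974), and the second is $O(\sqrt{m\ln(N/m)})$ (Spencer, 1985). Taking $r=t$ gives $N=m^{1+a(a-1)/(4a+4)}$, and this exponent is unbounded as $a$ grows.

### 4.2. Arbitrary dimensions and sizes

We cannot reach a prescribed size by deleting points, since each deleted point would become a hole. Instead, we start from $W\cup-W$ in a dimension $m=\Theta_k(d)$ and replace each point by between 6 and 24 copies. On the remaining coordinates, the copies receive negatively correlated vectors whose convex hull contains the origin. The negative correlation separates the copies, and the convexity condition preserves the covering gain. Appendix B.3 gives the details.

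*Remark 4.8.* **(Numerical complexity).** The construction never enumerates the cube or solves an integer program. All fields involved have size polynomial in $d$, and $U$ is a product of disjoint $4\times4$ maps. The running time is thus polynomial in $d$ for fixed $k$.

## 5. Discussion and Conclusion

For binary designs with $2d^{3/2}<n\le d^k$, the three diversity criteria are compatible up to factors depending only on $k$. The combined loss of GIPPR on packing and covering has order $\sqrt{\ln d}$. No nested method reduces it, while designs built for a prescribed size bring it down to a constant.

The result is asymptotic. Our constants are very large, and we claim no advantage in the dimensions of current experiments. We also do not obtain sharp leading constants, and we do not treat superpolynomial sizes or features with more than two categories.

## References

Bazzi, L. On the covering radius of small codes versus dual distance. *IEEE Transactions on Information Theory*, 65, 2019. arXiv:1707.06628.

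Ben-Or, M., Goldwasser, S., and Wigderson, A. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, 1988.

Bukh, B. Random algebraic construction of extremal graphs. *Bulletin of the London Mathematical Society*, 47:939–945, 2015.

DeVore, R. A. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23:918–925, 2007.

Fickus, M., Mixon, D. G., and Tremain, J. C. Steiner equiangular tight frames. *Linear Algebra and its Applications*, 436:1014–1027, 2012.

Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

Jones, C. and McPartlon, M. Spherical discrepancy minimization and algorithmic lower bounds for covering the sphere. arXiv:1907.05515, 2019.

Levenshtein, V. I. Universal bounds for codes and designs. In *Handbook of Coding Theory*. Elsevier, 1998.

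MacWilliams, F. J. and Sloane, N. J. A. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

Malherbe, C., Domínguez-Sánchez, E., Barlier, M., Colin, I., Bou-Ammar, H., and Diethe, T. Measures of diversity and space-filling designs for categorical data. In *ICML*, PMLR 235, 2024.

Pang, J. C.-J., Mahdavifar, H., and Pradhan, S. S. New bounds on the size of binary codes with large minimum distance. arXiv:2202.03472, 2022.

Pronzato, L. and Zhigljavsky, A. Quasi-uniform designs with optimal and near-optimal uniformity constant. arXiv:2112.10401, 2021.

Rubinfeld, R. and Sudan, M. Robust characterizations of polynomials with applications to program testing. *SIAM Journal on Computing*, 25:252–271, 1996.

Spencer, J. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289:679–706, 1985.

Welch, L. R. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20:397–399, 1974.

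## A. Supplementary material for Section 3

Theorem 3.2 is proved in Appendix B, independently of this appendix.

**Proof of Proposition 3.1.** A minimum is at most a mean, so $\mathtt{CG}\le\mathtt{AG}$. For $\theta>0$ we have $\mathbb Ee^{\theta\langle w,X\rangle}\le e^{\theta^2d/2}$. Jensen's inequality then gives
$$2\,\mathtt{AG}(D_n)=\mathbb E\max_{w\in D_n}\langle w,X\rangle\le\frac{\ln n}\theta+\frac{\theta d}2 .$$
Taking $\theta=\sqrt{2\ln(n)/d}$ proves the first claim.

Now suppose $\mathtt{PD}(D_n)\le\sqrt d/4$. Put $\theta=d^{-1/2}$ and $s_{ij}=\langle w_i,w_j\rangle/d$, so that $s_{ij}\le\theta/2$ for $i\ne j$. The polynomial
$$Q(s)=(s-\theta/2)(s+\theta)^2=s^3+\tfrac32\theta s^2-\tfrac12\theta^3$$
is nonpositive at these values, and $Q(1)\le2$. Hence $\sum_{i,j}Q(s_{ij})\le2n$.

On the other hand, $\sum_{i,j}s_{ij}^3=d^{-3}\|\sum_iw_i^{\otimes3}\|^2\ge0$. The matrix $(s_{ij})$ has trace $n$ and rank at most $d$, so $\sum_{i,j}s_{ij}^2\ge n^2\theta^2$. It follows that $\sum_{i,j}Q(s_{ij})\ge n^2\theta^3$, and therefore $n\le2d^{3/2}$. ∎

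**Proof of Corollary 3.3.** In this range, $\frac12\ln d\le\ln(n/d)\le\ln n\le k\ln d$, and $n\ge C_kd$ for large $d$. Combine Proposition 3.1 with Theorem 3.2. ∎

**Proof of Proposition 3.4.** The added point is within distance $\mathtt{CR}(D_n)$ of $D_n$. Thus $2\,\mathtt{PR}(D_{n+1})\le\mathtt{CR}(D_n)$, which gives
$$\lambda'\,\mathtt{PD}^*_{n+1}\ge\mathtt{PD}(D_{n+1})\ge\mathtt{CG}(D_n)\ge\mathtt{CG}^*_n/\lambda .$$
Corollary 3.3 gives the order of the ratio.

For GIPPR, the successive insertion distances are $\mathtt{CR}(D_1)\ge\dots\ge\mathtt{CR}(D_n)$. The minimum distance of $D_{n+1}$ is therefore $\mathtt{CR}(D_n)$, as in Lemma C.1 of Malherbe et al. So $\mathtt{CG}(D_n)=\mathtt{PD}(D_{n+1})>0$, and equality follows. ∎

**Proof of Proposition 3.5.** The Kerdock code of length $d$ has $d^2$ words and minimum distance $(d-\sqrt d)/2$. It contains the rows of the Sylvester Hadamard matrix and their negatives (MacWilliams & Sloane, 1977, Chapter 15). List $\mathbf 1$ and $-\mathbf 1$ first, then the other signed rows, and then the remaining words.

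The second point is farthest from the first. After that, the covering radius is at most $d/2$, and each new signed row is at distance at least $d/2$ from its predecessors. Once all $2d$ signed rows are present, Parseval's identity bounds the covering radius by $(d-\sqrt d)/2$. Every unused Kerdock word is at least this far from the design.

The list is thus a run of GIPPR with $\mathtt{CR}(D_n)=(d-\sqrt d)/2$ for $2d\le n<d^2$. Coordinatewise multiplication by a sign vector adapts it to any starting point. ∎

## B. Supplementary material for Section 4

### B.1. Additional results

We use one result from algebraic geometry, a consequence of the Lang–Weil estimate.

**Lemma B.1. (Bukh, 2015).** *For all integers $a,e\ge1$ there is a constant $A$ with the following property. For every prime power $t$, the common zero set in $\mathbb F_t^a$ of $a$ polynomials of degree at most $e$ has either at most $A$ points or at least $t-A\sqrt t$ points.*

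We also need an elementary lower bound on the tail of a random signed sum.

**Lemma B.2. (Signed sums).** *Let $h\ge1$ be an integer and let $\vartheta>0$. Suppose that real numbers $c_i$ satisfy $\sum_{i:\,c_i^2\le\vartheta}c_i^2\ge2h\vartheta$. Then, for independent uniform signs $\varepsilon_i$,*
$$\mathbb P\Big(\sum_i\varepsilon_ic_i\ge h\sqrt\vartheta/2\Big)\ge32^{-h}.$$

*Proof.* Among the indices with $c_i^2\le\vartheta$, greedily form $h$ disjoint sets, each with sum of squares in $[\vartheta,2\vartheta]$. The signed sum $S$ over one set satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(S^2\ge\mathbb ES^2/4)\ge3/16$, so by symmetry $\mathbb P(S\ge\sqrt\vartheta/2)\ge3/32$. The sum over all remaining indices is nonnegative with probability at least $1/2$. These events are independent, and $\frac12(3/32)^h\ge32^{-h}$. ∎

### B.2. Proofs of the results

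**Proof of Lemma 4.1.** For each of the $r^j$ polynomials $R\in\mathbb F_r[X]$ with degree at most $j$ and zero constant term, take the $r^2$ vectors
$$\beta_{R,\sigma,z}(e,u)=\chi_r\big(\sigma e+u(z+R(e))\big),\qquad \sigma,z\in\mathbb F_r,$$
with coordinates $(e,u)\in\mathbb F_r^2$. Summing over $u$ gives
$$\langle\beta_{R,\sigma,z},\beta_{R',\sigma',z'}\rangle=r\sum_{e:\ z+R(e)=z'+R'(e)}\chi_r((\sigma+\sigma')e).$$
If $R=R'$, this vanishes unless $(\sigma,z)=(\sigma',z')$. If $R\ne R'$, the sum has at most $j$ terms. ∎

**Proof of Lemma 4.2.** For each $s$, the map $M\mapsto Mv(s)$ from $\mathcal S$ to $F^a$ is onto. Indeed, $v(s)$ has first entry 1, so symmetric matrices supported on the first row and column already give every value.

The values of $P$ at any $K+1$ distinct points are independent and uniform. This holds because, for each of the points, some product of $K$ affine functions vanishes at the other $K$ points and not at that one. In particular, $P$ has a zero with probability at most $t^{a-1-K}\le1/t$.

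Fix $f\ne0$. Let $Z_f$ count the $\gamma\in F^{a-1}$ such that $\alpha_{\gamma,s}(f)=0$ for some $s$. Since $P(\gamma)*f$ is uniform in $\mathcal S$, each $\gamma$ is counted with probability at most $t^{1-a}$. Hence
$$\mathbb E\binom{Z_f}{K+1}\le\binom{t^{a-1}}{K+1}t^{(1-a)(K+1)}\le1 .$$
Markov's inequality gives $\mathbb P(Z_f\ge t/(2a))=O_a(t^{-K-1})$. By a union bound, with probability $1-O_a(1/t)$, the map $P$ has no zero and $Z_f<t/(2a)$ for all $f\ne0$.

A nonzero matrix annihilates $v(s)$ for at most $a-1$ values of $s$. On the above event, the set $\{i\in I:\alpha_i(f)=0\}$ therefore has fewer than $t/2$ points. It is the zero set of $a$ polynomials of degree at most $K+a-1$ in the $a$ variables $(\gamma,s)$. For large $t$, Lemma B.1 shows that it has at most $A$ points. Apply this to differences $f-f'$, using the linearity of the labels. ∎

**Proof of Lemma 4.3.** Each $z=z_{f,\beta,\sigma}$ is a sign vector. Consider any test and put $M=P(\gamma)*f$. The product of the first two values read from $z$ is $\chi(\lambda\,v(s')^{\mathsf T}Mv(s))$. The product of the last two is $\chi(\lambda\,v(s)^{\mathsf T}Mv(s'))$. These agree because $M$ is symmetric. So every reading of $z$ is even, and $Uz$ is a sign vector.

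For fixed $f$, the $qb$ atoms $\varphi_{f,\beta,i}$ are orthogonal and have equal norms. Since $H$ is a Hadamard matrix, the $qb$ vectors $z_{f,\beta,\sigma}$ form an orthogonal basis of their span
$$V_f=\big\{(i,u,j)\mapsto\chi(\alpha_i(f)\cdot u)\,\psi(i,j)\ :\ \psi\in\mathbb R^{I\times[b]}\big\}.\tag{1}$$

For $f\ne f'$, a block contributes zero to $\langle z_{f,\beta,\sigma},z_{f',\beta',\sigma'}\rangle$ unless the two labels agree. A block where they agree contributes at most $q|\langle\beta,\beta'\rangle|\le qKr=K\sqrt m$ in absolute value. There are at most $A$ such blocks.

Finally, $U$ preserves inner products. The vectors are distinct because $AK\sqrt m<m$ for large $t$. ∎

**Proof of Lemma 4.4.** Fix $x$ such that $y=Ux$ is not compressible. This condition does not involve the signs. Put $\vartheta=\rho m/(4h)$. Call an atom $\varphi$ *light* if $\langle y,\varphi\rangle^2\le\vartheta$, and *heavy* otherwise.

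For each $\ell$ we have $\sum_{\varphi\in\Phi_\ell}\langle y,\varphi\rangle^2=qbm=m^2/q$. So $\Phi_\ell$ has at most $4hm/(\rho q)$ heavy atoms, which is at most $m/t$ for large $t$. Since $y$ is not compressible, its distance from their span exceeds $\sqrt{\rho m}$. Equivalently,
$$\sum_{\varphi\in\Phi_\ell\text{ light}}\langle y,\varphi\rangle^2>qb\,\rho m .$$

Let $\Lambda_{f,\beta}$ be the sum of $\langle y,\varphi_{f,\beta,i}\rangle^2$ over those $i$ for which the atom is light. Summing over the $t^{K-a}$ bases gives
$$\sum_{f,\beta}\Lambda_{f,\beta}>t^Kb\,\rho m .$$
There are $t^Kb$ pairs $(f,\beta)$, and each has $\Lambda_{f,\beta}\le q\vartheta\le q\rho m/4$. The number of pairs with $\Lambda_{f,\beta}\ge\rho m/2=2h\vartheta$ is therefore at least
$$\frac{t^Kb\,\rho m/2}{q\rho m/4}=2m\,t^{K-3a}\ge2mt,$$
where we used $a\ge6$.

For each such pair, Lemma B.2 shows that
$$\langle z_{f,\beta,1},y\rangle\ge h\sqrt\vartheta/2=\sqrt{\rho hm}/4$$
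with probability at least $32^{-h}\ge1/t$. Different pairs use independent signs, so all of them fail with probability at most $e^{-2m}$. A union bound over at most $2^m$ points $x$ finishes the proof. ∎

**Proof of Lemma 4.5.** *A small approximating family.* At most $t^K\binom m{m/t}\le t^K(et)^{m/t}$ subspaces are spanned by $m/t$ atoms of a single $\Phi_\ell$. In each of them, take a $\sqrt{\rho m}$-net of the ball of radius $2\sqrt m$, with at most $(1+4/\sqrt\rho)^{m/t}$ points. Every compressible $y$ lies within $2\sqrt{\rho m}$ of some net point.

Round each coordinate of each net point to a nearest element of $\Sigma$. If a rounded coordinate differs from that of $y$, the unrounded one differed from it by at least $1/2$. We obtain a family $\mathcal Y\subset\Sigma^m$, independent of step 2, with two properties:

- $\ln|\mathcal Y|=O_a(m\ln(t)/t)$;
- every compressible vector differs from some member of $\mathcal Y$ in at most $16\rho m$ coordinates.

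*Sampling the tests.* The four coordinates of a test are distinct whenever $\lambda\ne0$ and $s\ne s'$. Conditionally on the earlier tests, a test is therefore discarded with probability at most $2/t+16J/m\le\delta/8$. By comparison with a binomial variable and Hoeffding's inequality, at most $\delta J/4$ tests are discarded, except with probability $e^{-\delta^2J/32}$.

Suppose that $y'\in\mathcal Y$ fails a random test with probability at least $3\delta/4$. Then it fails at least $\delta J/2$ of the drawn tests, except with probability $e^{-\delta^2J/8}$. For large $t$, we can take a union bound over $\mathcal Y$. With probability $1-e^{-\Omega_a(m)}$, every such $y'$ thus fails at least $\delta J/4=32\rho m$ kept tests.

*Conclusion.* On this event, suppose that $y=Ux$ is compressible and fails a random test with probability greater than $\delta$. Choose $y'\in\mathcal Y$ differing from $y$ in at most $16\rho m$ coordinates. Each coordinate read by a test is uniform, so $y'$ fails with probability at least $\delta-64\rho\ge3\delta/4$.

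It follows that $y'$ fails at least $32\rho m$ kept tests. These tests are disjoint, so $y$ and $y'$ agree on all four coordinates of one of them. Then $y$ fails a kept test, which is impossible for a vector of the form $Ux$. ∎

**Proof of Lemma 4.6.** Write $y_1,\dots,y_4$ for the values read by a random test.

*Step 1: spikes are rare.* Put $S=(y_1^2+y_2^2-2)(y_3^2+y_4^2-2)$, and let $e_i$ be the mean of $y^2-1$ over block $i$. Given $(\gamma,s,s',\lambda)$, the two factors of $S$ are independent, with means $2e_{\gamma,s}$ and $2e_{\gamma,s'}$. Thus
$$\mathbb ES=4\,\mathbb E_\gamma\big(\mathbb E_se_{\gamma,s}\big)^2\ge0 .$$
We have $S=0$ on even readings, $S=-4$ on spikes, and $S\le36$ always. Spikes therefore have probability at most $9\delta$, and the reading is even with probability at least $1-10\delta$.

Let $\bar y$ be the coordinatewise sign of $y$, with the sign of $0$ taken to be $1$. The first coordinate read is uniform, so $y$ and $\bar y$ differ in at most $10\delta m$ places, and by 1 in each. Hence
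$$\|y-\bar y\|^2\le10\delta m\le m/16,\qquad \mathbb E[\bar y_1\bar y_2\bar y_3\bar y_4]\ge1-20\delta.\tag{2}$$

*Step 2: Fourier labels are mostly consistent.* For each block $i$, define
$$\pi_i(\alpha)=\mathbb E_j\big(\mathbb E_u\,\bar y(i,u,j)\chi(\alpha\cdot u)\big)^2,\qquad\alpha\in F^a .$$
By Parseval's identity, $\pi_i$ is a probability distribution. For every $\xi\in F^a$, Fourier expansion gives
$$\mathbb E_{u,j}\,\bar y(i,u,j)\,\bar y(i,u+\xi,j)=\sum_\alpha\pi_i(\alpha)\chi(\alpha\cdot\xi).\tag{3}$$

For fixed $\gamma$, a *sample* is a pair $(s,\alpha)$ with $s$ uniform and $\alpha\sim\pi_{\gamma,s}$. Call two samples $(s,\alpha)$ and $(s',\alpha')$ *consistent* if $\alpha\cdot v(s')=\alpha'\cdot v(s)$. Let $\eta_\gamma$ be the probability that two independent samples are inconsistent.

The average over $\lambda$ of $\chi\big(\lambda(\alpha\cdot v(s')+\alpha'\cdot v(s))\big)$ is the indicator of consistency. Applying (3) to both halves of the test therefore gives $\mathbb E[\bar y_1\bar y_2\bar y_3\bar y_4]=1-\mathbb E_\gamma\eta_\gamma$. By (2), $\mathbb E_\gamma\eta_\gamma\le20\delta$.

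*Step 3: consistent labels come from a symmetric matrix.* Fix $\gamma$ and draw independent samples $(s_0,\alpha_0),\dots,(s_a,\alpha_a)$. With probability at least $1-a^2(\eta_\gamma+1/t)$, they are pairwise consistent and the $s_l$ are distinct.

In that case, $v(s_1),\dots,v(s_a)$ is a basis of $F^a$. Define a matrix $M$ by $Mv(s_l)=\alpha_l$ for $1\le l\le a$. It depends only on these $a$ samples, and their consistency says that it is symmetric. For $1\le l\le a$, we also have
$$\alpha_0\cdot v(s_l)=\alpha_l\cdot v(s_0)=(Mv(s_0))\cdot v(s_l),$$
so $\alpha_0=Mv(s_0)$.

Fixing the best outcome of samples $1,\dots,a$, we obtain $M_\gamma\in\mathcal S$ with
$$\theta_\gamma:=\mathbb E_s\,\pi_{\gamma,s}(M_\gamma v(s))\ge1-a^2(\eta_\gamma+1/t).$$
If the right side is not positive, any $M_\gamma\in\mathcal S$ will do. For $t\ge5a^2$, it follows that
$$\mathbb E_\gamma\theta_\gamma\ge1-20a^2\delta-a^2/t\ge3/5>9/16 .$$

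*Step 4: a large inner product.* Let $E_\gamma$ be the space of vectors that are supported on the blocks $(\gamma,s)$, $s\in F$, and have there the form $\chi(M_\gamma v(s)\cdot u)\,\psi(s,j)$ for some real function $\psi$. These $t^{a-1}$ spaces are mutually orthogonal.

The projection of $\bar y$ onto $E_\gamma$ has squared norm $tqb\,\theta_\gamma$. Its projection onto $\bigoplus_\gamma E_\gamma$ thus has squared norm $m\,\mathbb E_\gamma\theta_\gamma\ge9m/16$. By (2), the projection of $y$ onto this sum has norm at least $\frac34\sqrt m-\frac14\sqrt m=\frac12\sqrt m$. So, for some $\gamma$, the projection of $y$ onto $E_\gamma$ has squared norm at least $m/(4t^{a-1})=mt/(4q)$.

Since $P(\gamma)\ne0$, there is $f\in\mathcal S$ with $P(\gamma)*f=M_\gamma$. Then $E_\gamma\subset V_f$ by (1). The vectors $z_{f,\beta,\sigma}$ form an orthogonal basis of $V_f$ and have squared norm $m$, so
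$$\sum_{\beta,\sigma}\langle z_{f,\beta,\sigma},y\rangle^2\ge\frac{m^2t}{4q}.$$
The sum has $qb=m/q$ terms, and one of them is at least $mt/4$. ∎

**Proof of Theorem 4.7.** Reveal $P$, the tests and the signs in that order. The conclusions of Lemmas 4.2, 4.5 and 4.4 hold together with probability $1-O_a(1/t)$. Lemma 4.3 gives the size of $W$ and the first bound.

Let $x\in\{\pm1\}^m$. If $Ux$ is not compressible, apply Lemma 4.4. Otherwise, apply Lemmas 4.5 and 4.6. In both cases,
$$\max_{w\in W}|\langle w,x\rangle|\ge\min\big\{\sqrt{\rho hm}/4,\ \sqrt{tm}/2\big\}=\Omega_a(\sqrt{m\ln t}).$$
Finally, $\ln(N/m)=(K-a)\ln t$. ∎

### B.3. Extension to arbitrary dimensions and sizes

**Lemma B.3. (Splitting vectors).** *There is an absolute integer $L$ such that, for each $\mu\in\{6,\dots,24\}$, there are vectors $e^\mu_1,\dots,e^\mu_\mu\in\{\pm1\}^L$ with pairwise inner products at most $-1$ whose convex hull contains $0$.*

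*Proof.* We construct the vectors as the rows of a matrix.

For even $\mu$, take as columns all sign vectors of length $\mu$ with sum zero. The rows sum to zero. By symmetry, two distinct rows have mean product $-1/(\mu-1)$.

For odd $\mu\ge7$, take all columns whose first entry is $1$ and whose other entries sum to $-2$. Then $2e^\mu_1+\sum_{l\ge2}e^\mu_l=0$. The first row has mean product $-2/(\mu-1)$ with each other row. Two distinct other rows have mean product $(5-\mu)/((\mu-1)(\mu-2))<0$.

Repeat each matrix horizontally to reach a common length $L$. All inner products of distinct rows are then negative integers. ∎

**Lemma B.4. (Padding vectors).** *For all integers $k\ge1$ and $1\le d'\le d$, there is a list of $d^k$ vectors in $\{\pm1\}^{d'}$ in which any two entries have inner product at most $(24k+4)\sqrt d$ in absolute value.*

*Proof.* Use the base-4 expansion of $d'$ to split the coordinates into pieces of length $r_0^2$, where $r_0$ is a power of two and each length occurs at most three times.

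On a piece with $r_0\ge d^{1/4}$, Lemma 4.1 with $j=4k$ supplies at least $d^k$ bases. Give each entry of the list a vector from its own basis. Together, these pieces contribute at most $3\cdot4k\cdot2\sqrt d$ to any inner product, in absolute value. The remaining pieces have total length at most $4\sqrt d$, and we fill them with ones. ∎

**Proof of Theorem 3.2.** The condition $C_kd\le n\le d^k$ forces both $n/d$ and $d$ to be as large as we wish, once $C_k$ is large enough.

*Parameters.* Take $a=6k$, and let $L$ be as in Lemma B.3. Let $t$ be the smallest power of two with $t^{K-a}\ge Ln/d$. Let $r$ be the largest number of the form $2^j$, $j\in\mathbb Z$, with $12\,t^{K+a}r^2\le n$. With $m=t^{2a}r^2$ and $N=mt^{K-a}$, we have
$$12N\le n<48N,\qquad \frac d{48\cdot2^{K-a}L}\le m\le\frac d{12L}.$$
Moreover, $t^{K-a}=O_k(d^{k-1})$ and
$$\frac{(k-1)(2a+2)}{K-a}=\frac{4(k-1)(a+1)}{a(a-1)}<\frac45 .$$
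For large $d$ this gives $t^{2a+2}\le m$, that is, $r\ge t$. Since $t$ is large when $n/d$ is large, Theorem 4.7 applies, and GHD succeeds with probability at least $9/10$.

On that event, $W'=W\cup-W$ has $2N$ points. Its pairwise inner products are bounded above by $O_k(\sqrt d)$. Since $m=\Theta_k(d)$ and $N/m\ge n/d$, every $x'\in\{\pm1\}^m$ satisfies
$$\max_{w\in W'}\langle w,x'\rangle=\Omega_k\big(\sqrt{d\ln(n/d)}\big).\tag{4}$$

*The design.* Since $6|W'|\le n<24|W'|$, we can choose multiplicities $\mu_w\in\{6,\dots,24\}$, for $w\in W'$, with sum $n$. Put $d'=\lfloor(d-m)/L\rfloor$, so that $d'\ge m$. Give each $w\in W'$ its own entry $p_w\in\{\pm1\}^{d'}$ of the list in Lemma B.4. Let $D_n$ consist of the points
$$\big(w,\ p_w\otimes e_l^{\mu_w},\ \mathbf 1\big),\qquad w\in W',\quad 1\le l\le\mu_w,$$
where the last part has length $d-m-Ld'<L$.

*Packing.* Two points with the same $w$ have inner product at most $m-d'+L\le L$. Two points with different $w$ have inner product at most
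$$O_k(\sqrt d)+L(24k+4)\sqrt d+L=O_k(\sqrt d).$$
For large $d$, the $n$ points are therefore distinct, and $\mathtt{PD}(D_n)=O_k(\sqrt d)$.

*Covering.* Write $x\in\{\pm1\}^d$ as $(x',x'',x''')$, following the three parts above. Choose $w$ attaining the maximum in (4). A convex combination of the vectors $p_w\otimes e_l^{\mu_w}$ is zero, so one of them has nonnegative inner product with $x''$. The last part contributes at least $-L$. Hence
$$2\,\mathtt{CG}(D_n)\ge\Omega_k\big(\sqrt{d\ln(n/d)}\big)-L,$$
which is the required bound for large $d$. The running time is covered by Remark 4.8. ∎
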